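\documentclass[a4paper,10pt]{amsart}
\usepackage{enumerate}
\usepackage{amssymb,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{res}[theorem]{Main result}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ex}{\mathscr{E}}
\newcommand{\Gx}{\mathscr{G}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Wh}{\mathscr{W}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}

\title[Density estimation and white noise: a short proof]{Asymptotic
equivalence for density estimation and Gaussian white noise: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
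We give a short, self-contained proof of Mariucci's bound on the Le Cam
distance between density estimation on an arbitrary interval and Gaussian
white noise. The signal is moved continuously from the sample to a Gaussian
vector, and the Bayes risk is differentiated along the way. One second moment
computation bounds the derivative and controls both deficiencies at once. No
multinomial--normal comparison, local limit theorem, Poissonization or
quantile coupling is used. The resulting bound is slightly stronger than the
original: a logarithmic factor and one of the three approximation terms
disappear.
\end{abstract}

\maketitle

\section{Introduction}

Two statistical models are close in the Le Cam distance $\Delta$ when every
decision problem with bounded loss can be solved about equally well in both.
The Appendix recalls the few standard facts about $\Delta$ that we need.

Nussbaum \cite{N96} discovered that a sample from a smooth positive density on
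$[0,1]$ is asymptotically equivalent to the observation of its square root in
Gaussian white noise. Other proofs are due to Carter \cite{C02} and to Brown,
Carter, Low and Zhang \cite{BCLZ}. Building on Carter's work, Mariucci
\cite{M15} treated densities $fg$ on a possibly unbounded interval $I$, where
$g$ is known and may be very irregular, while $f$ ranges over a class $\F$.
Her theorem is the subject of this note.

The two models are the following. Let $P_f^g$ be the law with Lebesgue density
$fg$ on $I$. In the experiment $\mo_n^g$ one observes $n$ independent
variables with law $P_f^g$, $f\in\F$. In the experiment $\Wh_n^g$ one observes
\[
 dY_t=\sqrt{f(t)g(t)}\,dt+\frac{dW_t}{2\sqrt n},\qquad t\in I,
\]
where $W$ is a two-sided Brownian motion. Informally, we prove the following;
Theorem \ref{thm} is the exact statement.

\begin{res}
Suppose that the functions in $\F$ are uniformly bounded above and away from
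zero. Then $\Delta(\mo_n^g,\Wh_n^g)$ is at most a constant times
$m/\sqrt n+\sqrt n\,\epsilon_m$, where $\epsilon_m$ is the error made in
discretizing $\sqrt f$ on $m$ cells.
\end{res}

The proof in \cite{M15} passes through the cell counts and relies on the main
theorem of \cite{C02} to make them Gaussian. Our idea is different. Near a
fixed density, the sample is close to an $m$-dimensional exponential family
with parameter $\theta$. Give the sample the parameter $\theta\cos t$, and give
an independent Gaussian vector the parameter $\theta\sin t$. As $t$ runs from
$0$ to $\pi/2$, one model turns into the other. The Bayes rule depends only on
one linear combination of the two sufficient statistics, whereas the score in
$t$ is the orthogonal combination. These two are nearly independent, so the
Bayes risk hardly moves.

Section \ref{sec:par} sets up the notation. In Section \ref{sec:main} we state
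the results and compare the argument with earlier ones. Section
\ref{sec:proofs} contains the proofs.

\section{The parameter space}\label{sec:par}

The setting is that of \cite{M15}. Let $\nu_0(dx)=g(x)dx$ be a finite measure
on $I$, let $\|\cdot\|_p$ be the norm of $L_p(\nu_0)$, and let $\F$ be a class
of probability densities with respect to $\nu_0$. Our only assumption is:
\begin{enumerate}[(H1)]
\item For some $\kappa,M>0$, every $f\in\F$ takes its values in $[\kappa,M]$.
\end{enumerate}

Cut $I$ into consecutive intervals $J_1,\dots,J_m$ of equal mass
$\mu=\nu_0(I)/m$. Let $x_j^*=\mu^{-1}\int_{J_j}x\,\nu_0(dx)$ be their
barycentres, understood to be finite as in \cite{M15}. To a bounded measurable
function $v$ on $I$ we attach two approximations:
\begin{itemize}
\item the step function $\bar v$, equal on $J_j$ to
 $\bar v_j=\mu^{-1}\int_{J_j}v\,d\nu_0$;
\item the continuous function $Lv$ that equals $\bar v_j$ at $x_j^*$, is affine
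 between consecutive barycentres, and is constant to the left of $x_1^*$ and to
 the right of $x_m^*$.
\end{itemize}
Write $s_f=\sqrt f$. The functions denoted by $\hat f_m$ and
$\widehat{\sqrt f}_m$ in \cite{M15} are $Lf$ and $Ls_f$, and the three error
terms of that paper are
\[
 A_m(f)=\|s_f-Ls_f\|_2,\qquad
 B_m(f)=\big\|\bar s_f-(\bar f\,)^{1/2}\big\|_2,\qquad
 H_m(f)=\big\|s_f-(Lf)^{1/2}\big\|_2 .
\]
Condition (C1) of \cite{M15} asks that they be $o(n^{-1/2})$, uniformly over
$\F$, along a sequence $m=m_n$. Our bounds hold for all $n$ and $m$, so we need
not impose it.

\section{Main results and discussion}\label{sec:main}

\begin{theorem}\label{thm}
Assume \textup{(H1)}. There is a constant $C$, depending only on $M/\kappa$,
such that for all $n,m\ge1$,
\begin{equation}\label{eq:main}
 \Delta(\mo_n^g,\Wh_n^g)\le
 C\Big(\sqrt n\,\sup_{f\in\F}\big(A_m(f)+B_m(f)\big)+\frac m{\sqrt n}\Big)
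\end{equation}
and
\begin{equation}\label{eq:old}
 \Delta(\mo_n^g,\Wh_n^g)\le
 C\Big(\sqrt n\,\sup_{f\in\F}\big(A_m(f)+B_m(f)+H_m(f)\big)
 +\frac{m\ln m}{\sqrt n}\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is Theorem 3.1 of \cite{M15}. By \eqref{eq:main}, the
models are asymptotically equivalent as soon as (C1) holds with
$m_n=o(\sqrt n)$. The logarithm also disappears from Corollary 3.2 of
\cite{M15}.

\begin{corollary}\label{cor}
Let $I$ be compact and assume \textup{(H1)}. Suppose that, for some $K>0$ and
$\gamma\in(0,1]$, each $f\in\F$ is differentiable with
$|f'(x)-f'(y)|\le K|x-y|^\gamma$ on $I$. If $\ell_m$ is the largest length of a
cell $J_j$, then
\[
 \Delta(\mo_n^g,\Wh_n^g)=
 O\Big(\sqrt n\big(\ell_m^{1+\gamma}+\sqrt\mu\,\ell_m\big)
 +\frac m{\sqrt n}\Big).
\]
\end{corollary}

\subsection{Existing literature and discussion}

We describe the closest earlier arguments and what we borrow from them.

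\begin{itemize}
\item \emph{The multinomial route,} \cite{C02,M15,O21}.

Carter bounds the distance between a multinomial experiment with comparable
cell probabilities $p_1,\dots,p_m$ and independent variables
$\No(\sqrt{np_j},1/4)$ by $Cm\ln m/\sqrt n$. He first reaches a normal vector
with the multinomial covariance, by binomial approximations and an induction on
the dimension. Two further comparisons make the coordinates independent and
stabilize the variances. Ouimet \cite{O21} replaces the induction by a
multinomial local limit expansion, which removes the logarithm, and keeps the
two further comparisons. Mariucci adds kernels that rebuild the sample from the
counts and the Gaussian path from its increments. These papers together form
the simplest earlier route to \eqref{eq:old} that we know.

The rebuilding kernels raise a difficulty. They require the hat functions $u_j$
in $Lv=\sum_j\mu\bar v_ju_j$ to have $\nu_0$-integral one. This is true for
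constant $g$ but not in general: for $g(x)=e^{-x}$ on $[0,\infty)$ and $m=2$,
the barycentres are $1\pm\ln2$ and
$\int u_2\,d\nu_0=3/(2e\ln 2)\approx0.8$. Our proof does not need this
normalization, and establishes the statement for general $g$.

\item \emph{Poissonization and coupling,} \cite{N96,BCLZ,RS18}.

These works use a functional KMT inequality or multiscale quantile couplings.
They reach all H\"older classes of exponent greater than $1/2$ on $[0,1]$,
which neither \eqref{eq:main} nor \eqref{eq:old} does. From \cite{N96} we take
the scheme of Step 4, in which each half of the data localizes the other half.

\item \emph{Stein's method with Gaussian smoothing,} \cite{St86,LNP,B20}.

Gaussian interpolation goes back to Slepian \cite{Sl62}, and exchangeable pairs
to Stein \cite{St86}. Following Ledoux, Nourdin and Peccati \cite{LNP}, Bonis
\cite{B20} uses such tools to bound Wasserstein distances in the central limit
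theorem. Our Lemma \ref{lem} is a version of his score estimate in a single
direction, and identity \eqref{eq:swap} is a midpoint variant of his Lemma 10.
We prove both in full. Local approximation by an exponential family is a
classical device of Le Cam \cite{LC86}. For recent Gaussian comparisons of
exponential families in posterior inference, see \cite{ZR26}.
\end{itemize}

What we add is the use of the score estimate to differentiate Bayes risks, and
the projection of Step 1, which makes the shape of $g$ irrelevant. Unlike the
approach of \cite{M15}, this bounds $\Delta$ without displaying Markov kernels.

The multinomial theorem is a by-product of the proof. The only property of $L$
used for \eqref{eq:main} is that, at each point of $J_j$, $Lv$ is a convex
combination of the $\bar v_i$, $|i-j|\le1$, with weights independent of $v$.
One may therefore take $Lv=\bar v$ instead. For step densities on $[0,1]$ we
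then have $A_m=B_m=0$, and the counts and the increments are sufficient. Thus
\eqref{eq:main} becomes the bound $Cm/\sqrt n$ of Carter and Ouimet.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm}}

Replacing $(f,g)$ by $(\nu_0(I)f,\,g/\nu_0(I))$ changes neither the models nor
the error terms. So we assume that $\nu_0$ is a probability measure, that
$\mu=1/m$ and that $\kappa/M\le f\le M/\kappa$. The letter $C$ denotes
constants depending only on $M/\kappa$. Put $A=\sup_\F A_m$ and
$B=\sup_\F B_m$.

For $m\ge2$, \eqref{eq:old} follows from \eqref{eq:main}. For $m=1$ we have
$H_1(f)=\|s_f-1\|_2$. By Facts \ref{f:hel} and \ref{f:cm}, both models are then
within $\sqrt n\sup_\F H_1$ of a model whose law does not depend on $f$, and
\eqref{eq:old} again follows.

It remains to prove \eqref{eq:main}. Fix a finite set of decisions and a loss
$\ell(f,d)\in[0,1]$. Write $R_w(\Ex)$ for the Bayes risk in an experiment $\Ex$
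under a finitely supported prior $w$ on $\F$. By Property \ref{p:bayes}, it
suffices to bound $|R_w(\mo_n^g)-R_w(\Wh_n^g)|$. This takes four steps.

\medskip
\emph{Step 1: an $m$-dimensional space.}
We correct $L$ so that it preserves cell averages, by setting
\[
 \Pi v=Lv+\overline{v-Lv}.
\]
The function $\Pi v$ depends linearly on $\bar v$ and satisfies
$\overline{\Pi v}=\bar v$, so the range of $\Pi$ has dimension $m$. Averaging
over cells is an orthogonal projection, and
$|\Pi v|\le3\max_{|i-j|\le1}|\bar v_i|$ on $J_j$. Hence
\begin{equation}\label{eq:Pi}
\begin{gathered}
 \|v-\Pi v\|_2\le\|v-Lv\|_2,\qquad \|\Pi v\|_4\le C\|\bar v\|_4,\\
 \sup|\Pi v|\le3\max_j|\bar v_j|\le3\sqrt m\,\|\bar v\|_2
 \le3\sqrt m\,\|\Pi v\|_2 .
\end{gathered}
\end{equation}
Let $\phi=(\phi_1,\dots,\phi_m)$ be an orthonormal basis of the range of $\Pi$
in $L_2(\nu_0)$. The last line, applied to the function
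$y\mapsto\phi(x)\cdot\phi(y)$ at $y=x$, gives $|\phi(x)|\le3\sqrt m$ for every
$x$.

\medskip
\emph{Step 2: an exponential family.}
In this step and the next, fix $f_0\in\F$. Write $s_0=s_{f_0}$ and
$P_0=P_{f_0}^g$, and let $\E_0$ be expectation under $P_0$. The vector
$V=\phi/s_0$ has orthonormal coordinates in $L_2(P_0)$, and $|V|\le C\sqrt m$.
For $\theta\in\R^m$ let
\[
 dQ_\theta=e^{\theta\cdot V-\psi(\theta)}dP_0,\qquad
 \psi(\theta)=\ln\E_0e^{\theta\cdot V},
\]
and let $\Sigma_\theta$ be the covariance matrix of $V$ under $Q_\theta$. For
$f\in\F$ define $u_f$, $\theta_f$ and $r_f$ by
\[
 u_f=\Pi(s_f-s_0)=\tfrac12\,\theta_f\cdot\phi,\qquad
 r_f=A+\|\bar s_f-\bar s_0\|_4^2 .
\]
By \eqref{eq:Pi},
\begin{equation}\label{eq:u}
 |u_f|\le C,\qquad \|s_0+u_f-s_f\|_2\le2A,\qquad
 \tfrac14|\theta_f|^2=\|u_f\|_2^2\le\|u_f\|_4^2\le Cr_f .
\end{equation}
We claim that, for all $a\in[0,1]$,
\begin{equation}\label{eq:exp}
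 H(P_f^g,Q_{\theta_f})\le Cr_f,\qquad \Sigma_{a\theta_f}\le C\,\Id,\qquad
 |\theta_f-\Sigma_{a\theta_f}\theta_f|\le Cr_f,
\end{equation}
where $H$ is the Hellinger distance.

Taylor's formula and \eqref{eq:u} give
$\|s_0e^{u_f/s_0}-s_f\|_2\le2A+C\|u_f^2\|_2\le Cr_f$. Dividing
$s_0e^{u_f/s_0}$ by its norm produces $(dQ_{\theta_f}/d\nu_0)^{1/2}$, and at
most doubles its distance to the unit vector $s_f$. This is the first bound.

Next put $h=\theta_f\cdot V=2u_f/s_0$ and
$q=dQ_{a\theta_f}/dP_0=e^{ah}/\E_0e^{ah}$. Since $|h|\le C$ we have $q\le C$,
which gives the second bound. We also have $|q-1|\le C(|h|+\E_0|h|)$, so
$\|(q-1)h\|_2\le C\|h\|_4^2\le Cr_f$. Moreover, by \eqref{eq:u} and
$\|s_0\|_2=\|s_f\|_2$,
\[
 |\E_0h|=\Big|2\int u_fs_0\,d\nu_0\Big|
 =\big|\|s_0+u_f\|_2^2-\|s_f\|_2^2-\|u_f\|_2^2\big|\le Cr_f .
\]
Therefore $c=\E_0[qh]$ satisfies $|c|\le Cr_f$. The third bound is now Bessel's
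inequality in $L_2(P_0)$, because
\[
 \theta_f-\Sigma_{a\theta_f}\theta_f=\E_0[hV]-\E_0[q(h-c)V]
 =\E_0\big[\big((1-q)h+cq\big)V\big].
\]

\medskip
\emph{Step 3: moving the signal.}
We show that, for $1\le k\le n$, every finitely supported prior $w$ and every
$f_0\in\F$,
\begin{equation}\label{eq:local}
 |R_w(\mo_k^g)-R_w(\Wh_k^g)|\le
 C\Big(\frac m{\sqrt n}+\sqrt n\sum_fw_fr_f\Big).
\end{equation}
The following lemma is the only normal approximation in the paper. Its
left-hand side would vanish if $S$ were standard Gaussian.

\begin{lemma}\label{lem}
Let $V_1,\dots,V_k$ be i.i.d.\ in $\R^m$, with $|V_i|\le\varepsilon\sqrt k$ and
covariance matrix $\Sigma\le\lambda\,\Id$, where $\lambda\ge1$. Let
$S=k^{-1/2}\sum_i(V_i-\E V_i)$, and let $Z\sim\No(0,\Id)$ be independent of the
$V_i$. Let $a,b>0$ with $a^2+b^2=1$. Then, for every $\theta\in\R^m$ and every
measurable $G:\R^m\to[0,1]$,
\[
 \big|\E\big[G(aS+bZ)\;\theta\cdot(aZ-bS)\big]\big|
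 \le|\theta-\Sigma\theta|
 +2\lambda|\theta|\Big(\varepsilon
 +\min\Big\{1,\frac{\varepsilon^2}{b^2}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $\sqrt\lambda\,|\theta|$ by the Cauchy--Schwarz
inequality, so we may assume that $\rho:=\varepsilon/b\le1$. Write
$\Gamma=G(aS+bZ)$. Take independent copies $V_i'$ of the $V_i$ and put
\[
 D_i=\frac{V_i'-V_i}{\sqrt k},\qquad \eta_i=\theta\cdot D_i,\qquad
 U_i=\frac a{2b}D_i .
\]
Then $|U_i|\le\rho$, $\E\eta_i^2\le2\lambda|\theta|^2/k$, and
$\E(x\cdot U_i)^2\le\lambda|x|^2/(2kb^2)$ for all $x\in\R^m$.

Exchanging $V_i$ and $V_i'$ leaves $S+D_i/2$ unchanged and reverses the sign of
$\eta_i$. This symmetry, followed by a translation of $Z$ by $U_i$, gives
\begin{equation}\label{eq:swap}
 0=\E\big[\eta_i\,G\big(a(S+D_i/2)+bZ\big)\big]
 =\E\big[\Gamma\,\eta_i\,e^{U_i\cdot Z-|U_i|^2/2}\big].
\end{equation}
Set
\[
 T=\sum_i\eta_i\big(e^{U_i\cdot Z-|U_i|^2/2}-1\big),\qquad
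 \tau=\sum_i\E[\eta_iU_i]=\frac ab\,\Sigma\theta .
\]
Integrating out the $V_i'$ shows that
$\E[\Gamma\sum_i\eta_i]=-\E[\Gamma\,\theta\cdot S]$. So \eqref{eq:swap} yields
$\E[\Gamma\,\theta\cdot S]=\E[\Gamma T]$, and
\begin{equation}\label{eq:split}
 \E[\Gamma\,\theta\cdot(aZ-bS)]
 =a\,\E[\Gamma\,(\theta-\Sigma\theta)\cdot Z]-b\,\E[\Gamma\,(T-\tau\cdot Z)].
\end{equation}
The first term is at most $|\theta-\Sigma\theta|$ in absolute value. For the
second, integration in $Z$ gives $\E[T\,\tau\cdot Z]=|\tau|^2$ and
$\E T^2=\sum_{i,j}\E[\eta_i\eta_j(e^{U_i\cdot U_j}-1)]$. For $i\ne j$, the
symmetry $D_j\mapsto-D_j$ lets us replace $e^x-1$ by its odd part $\sinh x$.
Also $\sum_{i\ne j}\E[\eta_i\eta_j\,U_i\cdot U_j]=(1-1/k)|\tau|^2\le|\tau|^2$.
Hence
\begin{align*}
 \E(T-\tau\cdot Z)^2&=\E T^2-|\tau|^2\\
 &\le\sum_i\E\big[\eta_i^2(e^{|U_i|^2}-1)\big]
 +\sum_{i\ne j}\E\big[\eta_i\eta_j
   \big(\sinh(U_i\cdot U_j)-U_i\cdot U_j\big)\big]\\
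 &\le2\rho^2\sum_i\E\eta_i^2
 +\rho^2\sum_{i\ne j}\E\big[\eta_i^2(U_i\cdot U_j)^2\big]\\
 &\le\big(4\lambda\rho^2+\lambda^2\rho^4/b^2\big)|\theta|^2 .
\end{align*}
The third line uses $e^x-1\le2x$ and $\sinh x-x\le x^3$ on $[0,1]$, and
$2|\eta_i\eta_j|\le\eta_i^2+\eta_j^2$. In the fourth we integrated in $U_j$
first. So the second term of \eqref{eq:split} is at most
$(2\sqrt\lambda\,\varepsilon+\lambda\rho^2)|\theta|$ in absolute value.
\end{proof}

For $t\in[0,\pi/2]$ put $a=\cos t$ and $b=\sin t$. Let $\Ex_t$ be the
experiment in which $(X_1,\dots,X_k,\xi)$ is observed with law
\[
 \mathbb Q_{f,t}=Q_{a\theta_f}^{\otimes k}\otimes\No(b\sqrt k\,\theta_f,\Id),
 \qquad f\in\F .
\]
At $t=0$ only the sample is informative, and it has law
$Q_{\theta_f}^{\otimes k}$. At $t=\pi/2$ only $\xi$ is informative. By Fact
\ref{f:cm}, with $\xi=\int\phi\sqrt g\,dW$, its likelihood ratios are those of
the white noise model with drift $(s_0+u_f)\sqrt g$ and noise level
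$1/(2\sqrt k)$. Thus \eqref{eq:u}, \eqref{eq:exp}, Property \ref{p:risk}(i) and
Facts \ref{f:hel} and \ref{f:cm} give
\begin{equation}\label{eq:ends}
 |R_w(\mo_k^g)-R_w(\Ex_0)|+|R_w(\Wh_k^g)-R_w(\Ex_{\pi/2})|
 \le C\sqrt k\sum_fw_fr_f .
\end{equation}

The density of $\mathbb Q_{f,t}$ with respect to
$\mathbb P=P_0^{\otimes k}\otimes\No(0,\Id)$ is
\[
 \Lambda_f(t)=\exp\Big(\theta_f\cdot\zeta_t-k\psi(a\theta_f)
 -\tfrac12kb^2|\theta_f|^2\Big),\qquad
 \zeta_t=a\sum_iV(X_i)+b\sqrt k\,\xi .
\]
Differentiating, we get
$\Lambda_f'(t)=\sqrt k\,\theta_f\cdot(aZ-bS)\,\Lambda_f(t)$, where
\[
 S=\frac1{\sqrt k}\sum_i\big(V(X_i)-\nabla\psi(a\theta_f)\big),\qquad
 Z=\xi-b\sqrt k\,\theta_f .
\]
Under $\mathbb Q_{f,t}$, the pair $(S,Z)$ is as in Lemma \ref{lem}, with
$\Sigma=\Sigma_{a\theta_f}$, $\lambda=C$ and $\varepsilon=C\sqrt{m/k}$.
Furthermore, $\zeta_t$ differs from $\sqrt k\,(aS+bZ)$ by a nonrandom vector.

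By \eqref{eq:risk}, $R_w(\Ex_t)$ is the $\mathbb P$-expectation of
$\min_d\sum_fw_f\ell(f,d)\Lambda_f(t)$. Let $d_t$ be the first minimizer in a
fixed ordering of the decisions; it is a measurable function of $(t,\zeta_t)$.
A minimum of finitely many smooth functions of $t$ is absolutely continuous,
and at almost every $t$ its derivative is that of any function attaining the
minimum. Since $\int|\Lambda_f'(t)|\,d\mathbb P\le C\sqrt k\,|\theta_f|$,
Fubini's theorem gives
\[
 R_w(\Ex_{\pi/2})-R_w(\Ex_0)=\sqrt k\sum_fw_f\int_0^{\pi/2}
 \E_{\mathbb Q_{f,t}}\big[\ell(f,d_t)\;\theta_f\cdot(aZ-bS)\big]\,dt .
\]
For fixed $f$ and $t$, the variable $\ell(f,d_t)$ is a function of $aS+bZ$ with
values in $[0,1]$, so Lemma \ref{lem} applies. From $\sin t\ge2t/\pi$ we get
$\int_0^{\pi/2}\min\{1,\varepsilon^2/\sin^2t\}\,dt\le\pi\varepsilon$. Together
with \eqref{eq:exp}, this yields
\[
 |R_w(\Ex_{\pi/2})-R_w(\Ex_0)|
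 \le C\sum_fw_f\big(\sqrt k\,r_f+\sqrt m\,|\theta_f|\big).
\]
By \eqref{eq:u},
$\sqrt m\,|\theta_f|\le m/\sqrt n+\sqrt n\,|\theta_f|^2
\le m/\sqrt n+C\sqrt n\,r_f$. Adding \eqref{eq:ends} proves \eqref{eq:local}.

\medskip
\emph{Step 4: choosing $f_0$ from half of the data.}
Since $\Delta\le1$, we may assume that $m<\sqrt n$. Then $n\ge2$, and we can
write $n=k_1+k_2$ with integers $k_1,k_2\ge n/3$. Let $\Gx$ be $\mo_k^g$ or
$\Wh_k^g$, with $k\in\{k_1,k_2\}$. We first construct in $\Gx$ an estimator
$\tilde s$, equal to a constant $\tilde s_j$ on each $J_j$, such that
\begin{equation}\label{eq:pilot}
 \E_f\|\tilde s-\bar s_f\|_4^4\le C\big(m^2/n^2+B^2\big),\qquad f\in\F .
\end{equation}
In $\Wh_k^g$ take $\tilde s_j=m\int_{J_j}\sqrt g\,dY$. It is normal with mean
$(\bar s_f)_j$ and variance $m/(4k)$, so \eqref{eq:pilot} holds. In $\mo_k^g$
take $\tilde s_j=(mN_j/k)^{1/2}$, where $N_j$ is the number of observations in
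$J_j$. As $N_j$ is binomial with mean $k\bar f_j/m$,
\[
 \big|\tilde s_j-\bar f_j^{\,1/2}\big|\le C\frac mk|N_j-\E_fN_j|,\qquad
 \E_f(N_j-\E_fN_j)^4\le\E_fN_j+3(\E_fN_j)^2\le C\frac{k^2}{m^2}.
\]
Since $\|(\bar f\,)^{1/2}-\bar s_f\|_4^4\le CB^2$, \eqref{eq:pilot} holds here
too.

Let $\tilde f$ be the first minimizer of $\|\tilde s-\bar s_f\|_4$ over the
finite support of $w$. For $f$ in that support,
$\|\bar s_f-\bar s_{\tilde f}\|_4\le2\|\tilde s-\bar s_f\|_4$, and so
\[
 \E_f\|\bar s_f-\bar s_{\tilde f}\|_4^2\le C(m/n+B).
\]
Condition on the observation in $\Gx$, and apply \eqref{eq:local} with the
posterior as prior and with $f_0=\tilde f$. Averaging by Property
\ref{p:risk}(ii), we obtain for $i=1,2$
\begin{align*}
 |R_w(\Gx\otimes\mo_{k_i}^g)-R_w(\Gx\otimes\Wh_{k_i}^g)|
 &\le C\Big(\frac m{\sqrt n}+\sqrt n\,A
 +\sqrt n\sum_fw_f\,\E_f\|\bar s_f-\bar s_{\tilde f}\|_4^2\Big)\\
 &\le C\Big(\frac m{\sqrt n}+\sqrt n\,(A+B)\Big).
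\end{align*}
We use this once for each arrow in
\[
 \mo_n^g=\mo_{k_1}^g\otimes\mo_{k_2}^g\ \longrightarrow\
 \mo_{k_1}^g\otimes\Wh_{k_2}^g\ \longrightarrow\
 \Wh_{k_1}^g\otimes\Wh_{k_2}^g .
\]
In the last model, the weighted mean $(k_1Y^{(1)}+k_2Y^{(2)})/n$ of the two
paths is sufficient and is distributed as the observation in $\Wh_n^g$. This
model therefore has the same Bayes risk as $\Wh_n^g$, and \eqref{eq:main} is
proved. \qed

\subsection{Proof of Corollary \ref{cor}}

Here the constants may depend on $\gamma,K,\kappa,M$ and the length of $I$.
Note that $\nu_0(I)\le1/\kappa$. The assumptions bound $f'$ uniformly over
$\F$, so $s=s_f$ has a uniformly bounded and uniformly $\gamma$-H\"older
derivative.

Since $x_j^*$ is the barycentre of $J_j$, Taylor's formula gives
$\bar s_j=s(x_j^*)+O(\ell_m^{1+\gamma})$. Hence $s-Ls=O(\ell_m^{1+\gamma})$ on
$[x_1^*,x_m^*]$. The rest of $I$ has mass at most $2\mu$, and there
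$s-Ls=O(\ell_m)$. Thus $A_m(f)=O(\ell_m^{1+\gamma}+\sqrt\mu\,\ell_m)$.

Finally, $\bar f_j-\bar s_j^2$ is the variance of $s$ on $J_j$, which is
$O(\ell_m^2)$. Dividing by $\bar f_j^{\,1/2}+\bar s_j\ge2\sqrt\kappa$ gives
$B_m(f)=O(\ell_m^2)=O(\ell_m^{1+\gamma})$. Now apply \eqref{eq:main}. \qed

\appendix
\section{Background}
\subsection{Le Cam theory of statistical experiments}

Let $\Ex=(P_f)_{f\in\F}$ and $\Ex'=(P_f')_{f\in\F}$ be two experiments, and
write $\|P-P'\|_{TV}=\sup_E|P(E)-P'(E)|$. The deficiency is
$\delta(\Ex,\Ex')=\inf_K\sup_f\|KP_f-P_f'\|_{TV}$, where $K$ runs over the
transitions of \cite{LC86}. The Le Cam distance $\Delta(\Ex,\Ex')$ is the
larger of $\delta(\Ex,\Ex')$ and $\delta(\Ex',\Ex)$. The product
$\Ex\otimes\Ex'$ consists of independent observations from both experiments.

Consider a finite set $D$ of decisions, a loss $\ell:\F\times D\to[0,1]$ and a
finitely supported prior $w$. The Bayes risk is the least $w$-average of the
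risk of a decision rule. If $P_f$ has density $\Lambda_f$ with respect to
$\mathbb P$, it equals
\begin{equation}\label{eq:risk}
 R_w(\Ex)=\int\min_{d\in D}\sum_fw_f\,\ell(f,d)\,\Lambda_f\,d\mathbb P .
\end{equation}
We use the classical description of $\Delta$ in terms of risks, known as the
randomization criterion; see \cite[Chapter 2]{LC86} or \cite[Chapter 6]{T91}.

\begin{property}\label{p:bayes}
$\Delta(\Ex,\Ex')=\sup|R_w(\Ex)-R_w(\Ex')|$, where the supremum is over all
$D$, $\ell$ and $w$ as above.
\end{property}

In the next statement, (i) holds rule by rule, and (ii) is Fubini's theorem in
\eqref{eq:risk}.

\begin{property}\label{p:risk}
\textup{(i)} If $\Ex$ and $\Ex'$ have the same sample space, then
\[
 |R_w(\Ex)-R_w(\Ex')|\le\sum_fw_f\|P_f-P_f'\|_{TV}.
\]
\textup{(ii)} Let $w^X$ be the posterior given the observation $X$ of an
experiment $\Gx$. Then $R_w(\Gx\otimes\Ex)=\E\,R_{w^X}(\Ex)$, where $X$ has its
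marginal law under the prior $w$.
\end{property}

We also use the usual Hellinger bound and the Cameron--Martin formula.

\begin{fact}\label{f:hel}
Let $P$ and $Q$ be probability measures with $\nu_0$-densities $p$ and $q$, and
let $H(P,Q)=\|\sqrt p-\sqrt q\|_2$. Then
$\|P^{\otimes k}-Q^{\otimes k}\|_{TV}\le\sqrt k\,H(P,Q)$.
\end{fact}

\begin{fact}\label{f:cm}
For $v\in L_2(\nu_0)$, let $\mathbb W_v$ be the law of
$dY=v\sqrt g\,dt+dW/(2\sqrt k)$ on $I$. For $u\in L_2(\nu_0)$ one has, under
$\mathbb W_v$,
\[
 \frac{d\mathbb W_{v+u}}{d\mathbb W_v}
 =\exp\Big(2\sqrt k\int_Iu\sqrt g\,dW-2k\|u\|_2^2\Big).
\]
Consequently $\|\mathbb W_{v+u}-\mathbb W_v\|_{TV}\le\sqrt k\,\|u\|_2$.
\end{fact}

\begin{thebibliography}{99}

\bibitem{B20} T. Bonis, Stein's method for normal approximation in Wasserstein
distances with application to the multivariate central limit theorem,
\emph{Probab. Theory Related Fields} 178 (2020), 827--860. arXiv:1905.13615.

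\bibitem{BCLZ} L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang,
Equivalence theory for density estimation, Poisson processes and Gaussian white
noise with drift, \emph{Ann. Statist.} 32 (2004), 2074--2097.

\bibitem{C02} A. V. Carter, Deficiency distance between multinomial and
multivariate normal experiments, \emph{Ann. Statist.} 30 (2002), 708--730.

\bibitem{LC86} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision
Theory}, Springer, New York, 1986.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic
Sobolev and transport inequalities, \emph{Geom. Funct. Anal.} 25 (2015),
256--306.

\bibitem{M15} E. Mariucci, Asymptotic equivalence for density estimation and
Gaussian white noise: an extension, arXiv:1503.05019 (2015).

\bibitem{N96} M. Nussbaum, Asymptotic equivalence of density estimation and
Gaussian white noise, \emph{Ann. Statist.} 24 (1996), 2399--2430.

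\bibitem{O21} F. Ouimet, A precise local limit theorem for the multinomial
distribution and some applications, \emph{J. Statist. Plann. Inference} 215
(2021), 218--233. arXiv:2001.08512.

\bibitem{RS18} K. Ray and J. Schmidt-Hieber, The Le Cam distance between
density estimation, Poisson processes and Gaussian white noise, \emph{Math.
Stat. Learn.} 1 (2018), 101--170. arXiv:1608.01824.

\bibitem{Sl62} D. Slepian, The one-sided barrier problem for Gaussian noise,
\emph{Bell System Tech. J.} 41 (1962), 463--501.

\bibitem{St86} C. Stein, \emph{Approximate Computation of Expectations},
Institute of Mathematical Statistics, Hayward, 1986.

\bibitem{T91} E. Torgersen, \emph{Comparison of Statistical Experiments},
Cambridge University Press, 1991.

\bibitem{ZR26} W. Zou and G. Reeves, Gaussian comparison theorems for
high-dimensional posterior inference, arXiv:2609.15791 (2026).

\end{thebibliography}
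\end{document}
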